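# Locally Minimax Estimation of Large Gaussian Covariance Matrices Supported on an Auxiliary Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a given Gaussian covariance matrix can be estimated when its nonzero elements lie on a known network. The loss is the largest relative error in the variance of any portfolio, truncated at one. The network and the matrix define an effective dimension $D$, which can stay bounded while the number of assets $N$ and the condition number diverge. Suppose that bounds on the eigenvalues are known, with ratio $\kappa$, and that the sample size $T$ exceeds a constant multiple of $D\{\log^6(2NT)+\log^2(2NT)\log\kappa\}$. We construct a polynomial-time estimator that then attains the local minimax risk, including its constant, within any prescribed factor $1+\eta$. This holds for every network and every matrix supported on it, including cases where the likelihood is unbounded. The sample size requirement is necessary up to logarithmic factors. The procedure also gives simultaneous confidence bounds for the variances of all portfolios. The network may contain false links, but must not omit true ones.

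## 1 Introduction and Literature Review

Let $X_1,\dots,X_T$ be independent draws from the $N$-dimensional distribution $\mathcal N(0,\Sigma)$, with sample covariance matrix $S=T^{-1}\sum_t X_tX_t^\top$. When $N>T$ the matrix $S$ is singular, and some portfolios appear to have no risk. Any accurate estimator must then bring in further information.

Banding (Bickel and Levina, 2008b) uses an ordering of the variables. Thresholding (Bickel and Levina, 2008a) uses sparsity, and Cai and Zhou, 2012 show that it has the best worst-case rate in operator norm. Another source of information is a network observed outside the sample. Fan, Furger, and Xiu, 2016 use industry classifications. Ge, Li, Linton, and Liu, 2021 propose the Network Guided Estimator, which retains the sample covariances of linked firms and thresholds the others. They prove an upper bound in operator norm and apply the estimator to the global minimum variance portfolio. Ge, Li, Linton, Liu, and Su, 2024 develop the approach further.

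That application calls for a stronger guarantee than the operator norm provides. Links mark strongly correlated firms, strong correlations produce small eigenvalues, and an optimizer invests along the corresponding directions. The relevant error of an estimator $\hat\Sigma$ is

$$\mathcal E_\Sigma(\hat\Sigma)=\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2},\qquad \|\mathcal E_\Sigma(\hat\Sigma)\|=\sup_{w\ne0}\left|\frac{w^\top\hat\Sigma w}{w^\top\Sigma w}-1\right|. \tag{1}$$

Without a network, of order $N$ observations are needed to make (1) small. We ask what replaces $N$ for a given network and a given $\Sigma$, and which estimator obtains the full benefit.

Levina and Vershynin, 2012 and Chen, Gittens, and Tropp, 2012 analyze the estimator that retains a fixed set of elements. For a network of degree $d$ and condition number $\kappa$, their bounds make (1) small once $T$ exceeds $\kappa^2d$ by logarithmic factors. Section 3 shows that the factor $\kappa^2$ can be unavoidable for every function of the retained elements, even where it is unnecessary for other estimators.

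A known zero pattern is also a linear covariance model. For fixed $N$, maximum likelihood and generalized least squares are efficient (Anderson, 1973, Browne, 1974, Chaudhuri, Drton, and Richardson, 2007), and the theory of Hájek, 1972 identifies the local minimax risk. Zwiernik, Uhler, and Richards, 2017 show that the likelihood is well behaved when $T$ is about $14N$, and Zwiernik, 2023 studies convex alternatives. For a connected network and $T<N$, however, the likelihood is almost surely unbounded (Drton, Fox, Käufl, and Pouliot, 2019).

In this paper, we show that the classical efficiency bound remains the correct answer far outside the classical regime. We define an effective dimension $D(\Sigma)$ from the Fisher information at $\Sigma$. For Gaussian data, a network containing the support of $\Sigma$, and known eigenvalue bounds, one estimator attains the local minimax risk for (1) within a factor $1+\eta$ as soon as $T$ exceeds $D(\Sigma)$ by logarithmic factors. The number of parameters may be much larger than $T$. The estimator needs neither $D(\Sigma)$ nor a good starting value.

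There are two main difficulties. First, $D(\Sigma)$ describes the model only near $\Sigma$, while an algorithm starts far away, where the effective dimension may be much larger. We prove that the poorly measured directions at any upper bound for $\Sigma$ are few in comparison with the directions in which that bound is still loose. A descent from above therefore cannot stall. Second, the usual proof of a sharp lower bound approximates the whole experiment by a Gaussian shift, which is not available here. We replace it by a version of the van Trees inequality for the operator norm.

Several tools come from earlier work. Repeated whitening is used by Kamath, Li, Singhal, and Ullman, 2019, and iterative control of leverage by Cohen et al., 2015. Our truncated matrix averages are those of Catoni, 2012 and Minsker, 2018. The Gaussian comparison in Lemma 4 is of the type established by Brailovskaya and van Handel, 2024, and the use of Stahl's theorem for such comparisons follows Tropp, 2025. For the classical van Trees inequality, see Gill and Levit, 1995.

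## 2 Estimator and Convergence Rate

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. Functions of symmetric matrices act on their eigenvalues. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

A network $\hat L$, independent of the sample and treated as fixed, defines the linear space

$$\mathcal V=\{B=B^\top: B_{ij}=0\text{ whenever }i\ne j\text{ and }\hat L_{ij}=0\}.$$

Its dimension $K$ is $N$ plus the number of links. The theorems hold for any known linear space $\mathcal V$ of symmetric matrices with $K\ge N$.

For any $U\succ0$, let $P_U$ be the orthogonal projection onto $U^{-1/2}\mathcal VU^{-1/2}$, and let $B_1,\dots,B_K$ be an orthonormal basis of that space. With independent standard normal $g_k$, define

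$$\Lambda(U)=\sum_kB_k^2,\qquad D(U)=\|\Lambda(U)\|,\qquad \gamma(U)=E\Big\|\sum_kg_kB_k\Big\|. \tag{2}$$

These quantities do not depend on the basis or on the scale of $U$. We call $\Lambda$ the *leverage matrix* and $D$ the *effective dimension*. The Appendix shows that

$$1\le D\le\frac{N+1}2,\qquad \frac2\pi D\le\gamma^2\le\min\big\{2D\log(2N),\ C(D+\log^3(2N))\big\}. \tag{3}$$

At $U=\Sigma$ the Fisher information in this basis is $(T/2)I_K$. The Cramér–Rao bound for $\langle H,\mathcal E_\Sigma\rangle$ is therefore $(2/T)\|P_\Sigma H\|_F^2$, and fixed-dimensional theory predicts the value $\gamma(\Sigma)\sqrt{2/T}$ for the mean of (1).

**Assumption 1.**

1. The $X_t$ are independent $\mathcal N(0,\Sigma)$, and $\Sigma\in\mathcal V$.
2. $(M/\kappa)I\preceq\Sigma\preceq MI$ for known $M>0$ and $\kappa\ge1$.

**Remark.** 1. Unknown means and $k$ observed factors can be removed first. If the errors are independent Gaussian vectors, independent of the factors, the regression residuals can be rotated into $T-k-1$ independent observations with the error covariance matrix.

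2. False links are allowed, since they only enlarge $\mathcal V$. Unlike Ge, Li, Linton, and Liu, 2021, we do not allow nonzero elements outside the network. The bounds in the second part can be crude, because only $\log\kappa$ enters the results.

The estimator is built from one operation. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Given $U\succ0$, $\theta>0$ and a batch of $m$ unused observations, put $y_t=U^{-1/2}X_t$ and

$$\hat A(U,\theta)=\frac1{m\theta}\sum_t\psi\big(\theta P_U(y_ty_t^\top)\big). \tag{4}$$

Fix $\eta\in(0,1]$ and $\alpha\in(0,1)$, and set

$$n=\lfloor\eta T/16\rfloor,\quad r=\log_2(2\kappa),\quad J=\lceil2r\log(2Nr)\rceil+1,\quad m=\lfloor n/J\rfloor,\quad z=\log\frac{2N(J+1)}\alpha .$$

We assume $m\ge1$. The *Leverage Guided Estimator* has three steps.

*Step 1 (descent from above).* Start from $U_0=MI$ and let $\theta=32z/m$. For $j=0,\dots,J-1$, use a new batch of size $m$ to compute

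$$W_j=\Big(\frac\theta2+\frac1{32}\Big)I+\theta\Lambda(U_j),\qquad V_j=U_j^{1/2}\big(\hat A(U_j,\theta)+W_j\big)U_j^{1/2},$$

$$U_{j+1}=2\big(V_j^{-1}+M^{-1}I\big)^{-1}.$$

If $V_j$ is not positive definite, set $U_{j+1}=U_j$. Write $\hat U=U_J$.

*Step 2 (confidence bounds).* Let $\varepsilon=\{2z(1+2D(\hat U))/n\}^{1/2}$. With a new batch of size $n$, compute

$$\Sigma^\pm=\hat U^{1/2}\big\{\hat A\big(\hat U,2z/(n\varepsilon)\big)\pm\varepsilon I\big\}\hat U^{1/2}.$$

*Step 3 (generalized least squares).* Let $S'$ be the sample covariance matrix of the last $T-2n$ observations, and set

$$\hat\Sigma=\arg\min_{B\in\mathcal V}\big\|(\Sigma^+)^{-1/2}(S'-B)(\Sigma^+)^{-1/2}\big\|_F .$$

If $\Sigma^+$ is not positive definite, use $\hat U$ in its place.

The procedure requires polynomially many matrix products, linear solves and eigendecompositions, all of polynomial size. In what follows $\ell=\log(2NT)$, and the loss is

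$$\mathcal L(\hat\Sigma,\Sigma)=\min\{\|\mathcal E_\Sigma(\hat\Sigma)\|,1\}.$$

**Theorem 1.** *Suppose Assumption 1 holds, $\alpha=1/T$, and*

$$T\ge C_\eta\,D(\Sigma)\,(\ell^6+\ell^2\log\kappa). \tag{5}$$

*Then*

$$E\,\mathcal L(\hat\Sigma,\Sigma)\le(1+\eta)\,\gamma(\Sigma)\sqrt{2/T}.$$

*Moreover, the following holds conditionally on the first $2n$ observations, on an event of probability at least $1-1/T$. The estimator is unbiased, and for every symmetric $H$ the variance of $\langle H,\mathcal E_\Sigma(\hat\Sigma)\rangle$ is at most $(1+\eta)(2/T)\|P_\Sigma H\|_F^2$.*

No estimator does better, even one that is told that the truth lies in the neighbourhood

$$\mathcal B(\Sigma,\eta)=\{\Sigma'\in\mathcal V:(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma\}.$$

**Theorem 2.** *Let $\Sigma\in\mathcal V$ be positive definite, let $0<\eta\le1/3$, and let $\tilde\Sigma$ be any estimator based on $T$ independent Gaussian observations.*

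*(a) If $T\ge C_\eta D(\Sigma)\ell^6$, then*

$$\sup_{\Sigma'\in\mathcal B(\Sigma,\eta)}E_{\Sigma'}\mathcal L(\tilde\Sigma,\Sigma')\ge(1-\eta)\,\gamma(\Sigma)\sqrt{2/T},$$

*and for every symmetric $H$,*

$$\sup_{\Sigma'\in\mathcal B(\Sigma,\eta)}E_{\Sigma'}\big\langle H,\Sigma^{-1/2}(\tilde\Sigma-\Sigma')\Sigma^{-1/2}\big\rangle^2\ge(1-\eta)\frac2T\|P_\Sigma H\|_F^2 .$$

*(b) For every $T$,*

$$\sup_{\Sigma'\in\mathcal B(\Sigma,1/3)}E_{\Sigma'}\mathcal L(\tilde\Sigma,\Sigma')^2\ge\frac{c\,D(\Sigma)}{T+\gamma(\Sigma)^2}.$$

By Lemma 1, $\gamma$ and $D$ vary over $\mathcal B(\Sigma,\eta)$ by factors $1+O(\eta)$. Hence under (5) the local minimax risk is $(1+O(\eta))\gamma(\Sigma)\sqrt{2/T}$.

Part (b) and (3) show that (5) is necessary up to logarithms. If $T\le D(\Sigma)$, the mean squared loss of every estimator is at least $c/\log(2N)$ somewhere in the neighbourhood. It is at least a constant if also $D(\Sigma)\ge\log^3(2N)$.

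The confidence bounds are valid whether or not (5) holds.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\tau=m/(2^{18}z)$. With probability at least $1-\alpha$, all of the following hold.*

*(a) $\Sigma\preceq\hat U$ and $\Sigma^-\preceq\Sigma\preceq\Sigma^+$.*

*(b) If $\tau\ge1$, at most $2r\operatorname{tr}(\Lambda(\Sigma)-\tau I)_+/\tau$ eigenvalues of $\Sigma^{-1}\hat U$ exceed $8$.*

*(c) If $D(\Sigma)\le\tau$, then $\hat U\preceq4\Sigma$ and $\Sigma^+-\Sigma^-\preceq8\sqrt{66D(\Sigma)z/n}\;\Sigma$.*

## 3 Comparison With Other Estimators

We first evaluate the effective dimension in four cases. They show that it is determined neither by the degree nor by the condition number.

*Uncorrelated variables.* If $\Sigma$ is diagonal, the standard basis gives $\Lambda=\operatorname{diag}(1+d_i/2)$, where $d_i$ is the degree of node $i$.

*The complete network.* Here $\Lambda=\frac{N+1}2I$ for every $\Sigma$, and $\gamma\sim\sqrt{2N}$. The risk $\gamma\sqrt{2/T}$ becomes $2\sqrt{N/T}$, the familiar error of the sample covariance matrix.

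*Tight groups.* Suppose the degree is at most $d$ and $\Sigma_0\preceq\Sigma\preceq q\Sigma_0$, where $\Sigma_0$ is block diagonal with blocks of size at most $s$. Enlarge the network by linking all pairs within a block, and all pairs in two blocks that share a link. The enlarged space is unchanged by whitening with $\Sigma_0$. Lemma 1 and the first case give $D(\Sigma)\le q^2s(sd+1)$. Correlations within a group can be arbitrarily strong, and the network can be connected. For bounded $q,s,d$ and $\kappa$ polynomial in $N$, condition (5) needs only $T$ of order $\log^6N$.

*A nearly riskless diversified portfolio.* Let $\Sigma=\Delta+\delta I$, where $\Delta$ is the Laplacian of any connected network, and let $v=\mathbf 1/\sqrt N$. For diagonal $Q$, the matrix $\sqrt\delta\,(Q\Sigma+\Sigma Q)$ lies in $\mathcal V$. After whitening, it converges as $\delta\to0$ to $vx^\top+xv^\top$ with $x=\Delta^{1/2}Qv$. These vectors $x$ fill $v^\perp$, so $\liminf D(\Sigma)\ge(N-1)/2$. Even a path then gives essentially no reduction in dimension.

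The Leverage Guided Estimator uses the sample covariances of unlinked pairs, although their population values are known to be zero. This is essential.

**Proposition 1.** *Let the network be the path $1-2-3-4-5$, with all other nodes isolated. Let $\Delta$ be the Laplacian of this path and*

$$\Sigma^{(h)}=\operatorname{diag}(\Delta+hT^{-1/2}I_5,\ I_{N-5}).$$

*There is $h_0>0$ with the following property for all large $T$. If $\tilde\Sigma$ is any function of the sample variances and the sample covariances of linked pairs, then for $h=h_0$ or $h=2h_0$,*

$$P_{\Sigma^{(h)}}\big\{\mathcal L(\tilde\Sigma,\Sigma^{(h)})\ge1/3\big\}\ge1/3 .$$

Here $T$ is of the order of the squared condition number, whereas $D(\Sigma^{(h)})\le3$ by comparison with a complete block of size five. Let $N\to\infty$ with $\log^6N=o(T)$. For a sufficiently large threshold constant, the Network Guided Estimator sets all unlinked elements to zero with probability tending to one. It is therefore inconsistent for (1), as is any shrinkage or positive definite correction computed from it alone. Theorem 1 gives risk $O(\sqrt{\log N/T})$.

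## 4 Portfolio Application

### 4.1 Global Minimum Variance Portfolio

On the event in Theorem 3,

$$w^\top\Sigma^-w\le w^\top\Sigma w\le w^\top\Sigma^+w\quad\text{for all }w.$$

The bounds thus remain valid for a portfolio chosen by optimizing on the same data.

Write $\mathcal E=\mathcal E_\Sigma(\hat\Sigma)$ and suppose $\|\mathcal E\|<1$. By (1), minimizing $w^\top\hat\Sigma w$ under any constraints gives a variance within a factor $(1+\|\mathcal E\|)/(1-\|\mathcal E\|)$ of the optimum.

For the global minimum variance portfolio $\hat w=\hat\Sigma^{-1}\mathbf 1/\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1$, the loss is of second order. Let $w_*$ be the population optimum, let $v$ be the unit vector along $\Sigma^{-1/2}\mathbf 1$, and put $\Pi=I-vv^\top$. Write $\|\Sigma^{-1/2}\mathbf 1\|\Sigma^{1/2}\hat w=v+x$ with $x\perp v$. The first-order condition is $\Pi(I+\mathcal E)(v+x)=0$, so

$$\frac{\hat w^\top\Sigma\hat w}{w_*^\top\Sigma w_*}-1=\|x\|^2\le\frac{\|\Pi\mathcal Ev\|^2}{(1-\|\mathcal E\|)^2}.$$

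Under the conditions of Theorem 1, and on its event, the conditional mean of the numerator is at most

$$(1+\eta)\frac2T\sum_k\|\Pi B_kv\|^2\le(1+\eta)\frac{2\,v^\top\Lambda(\Sigma)v}T,$$

where the $B_k$ are taken at $U=\Sigma$. The excess variance is thus controlled by the leverage of the optimal portfolio.

## 5 Conclusion

For Gaussian data supported on a known network, the effective dimension $D(\Sigma)$ takes the place of the number of assets. Once the sample exceeds it by logarithmic factors, the local minimax relative error is $\gamma(\Sigma)\sqrt{2/T}$ to within any fixed relative tolerance, and a polynomial-time estimator attains it. Retaining only the linked sample covariances can lose this benefit entirely.

Some questions remain. We have not optimized the numerical constants or the powers of the logarithms, and we have not studied empirical performance. We do not know whether $\log\kappa$ can be removed from (5). The results also do not cover networks that omit small nonzero covariances.

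## Appendix

### 5.1 Proofs

We use four published results.

**(F1)** (Tropp, 2012.) For independent symmetric random matrices $Y_t$ with $E\|e^{Y_t}\|<\infty$ and fixed symmetric $H$,

$$E\operatorname{tr}\exp\Big(H+\sum Y_t\Big)\le\operatorname{tr}\exp\Big(H+\sum\log Ee^{Y_t}\Big).$$

**(F2)** (Tropp, 2012, with the tail bound integrated.) Let $H_i$ be fixed $d_1\times d_2$ matrices and $\sigma^2=\max\{\|\sum H_iH_i^\top\|,\|\sum H_i^\top H_i\|\}$. For $p\ge1$,

$$\Big(E\big\|\textstyle\sum g_iH_i\big\|^p\Big)^{1/p}\le C\sigma\sqrt{p+\log(d_1+d_2)}.$$

For symmetric $N\times N$ matrices the mean is at most $\sigma\sqrt{2\log(2N)}$.

**(F3)** (Bandeira, Boedihardjo, and van Handel, 2023.) In the symmetric case,

$$E\big\|\textstyle\sum g_iH_i\big\|\le2\sigma+C\sqrt{\nu\sigma}\,\log^{3/4}(2N),$$

where $\nu^2$ is the operator norm of the covariance matrix of the entries.

**(F4)** (Stahl, 2013.) For symmetric $H$ and $Z$, there is a positive measure $\mu$ on $[-\|Z\|,\|Z\|]$ such that $\operatorname{tr}e^{H+sZ}=\int e^{sx}\mu(dx)$ for all real $s$.

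We also use two elementary facts. Let $B_k$ be symmetric, and let $Q$ be a $K\times K$ matrix with $0\preceq Q\preceq q^2I$. Then

$$\sum_{k,l}Q_{kl}B_kB_l\preceq q^2\sum_kB_k^2,\qquad E\Big\|\sum_k\zeta_kB_k\Big\|\le q\,E\Big\|\sum_kg_kB_k\Big\|\quad\text{for }\zeta\sim\mathcal N(0,Q). \tag{6}$$

The first follows by writing $q^2I-Q$ as a sum of positive semidefinite rank-one matrices. The second follows by adding an independent $\mathcal N(0,q^2I-Q)$ vector and using Jensen's inequality.

Finally, a congruence $(\mathcal V,U)\mapsto(R\mathcal VR^\top,RUR^\top)$ changes the whitened space only by an orthogonal conjugation. We may therefore take any one positive definite matrix in an argument to be $I$.

**Lemma 1.** *(a) Enlarging $\mathcal V$ increases $\Lambda$ in the order $\preceq$, and (3) holds.*

*(b) If $U\preceq U'\preceq qU$, each ordered eigenvalue of $\Lambda(U')$ is at most $q^2$ times that of $\Lambda(U)$, and $\gamma(U')\le q\gamma(U)$.*

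*(c) If $U\succeq U'\succ0$ and $U-U'$ has rank at most $h$, then for every $\tau\ge0$,*

$$\operatorname{tr}(\Lambda(U)-2\tau I)_+\le2\tau h+2\operatorname{tr}(\Lambda(U')-\tau I)_+ .$$

*Proof.* (a) Monotonicity follows by extending an orthonormal basis. The space of all symmetric matrices has $\Lambda=\frac{N+1}2I$, and in general $\operatorname{tr}\Lambda=K\ge N$. This bounds $D$. The upper bounds on $\gamma$ are (F2) and (F3), with $\sigma^2=D$ and $\nu=1$. For the lower bound, let $w$ be a top unit eigenvector of $\Lambda$. The Gaussian vector $\sum g_kB_kw$ has mean squared length $D$, hence mean length at least $\sqrt{2D/\pi}$.

(b) Take $U=I$, with basis $B_k$. Let $C_k\in\mathcal V$ be orthonormal for the norm $\|U'^{-1/2}\cdot U'^{-1/2}\|_F$. This norm is at least $q^{-1}\|\cdot\|_F$, so the matrix expressing the $C_k$ in terms of the $B_k$ has norm at most $q$. By (6) and $U'^{-1}\preceq I$,

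$$\Lambda(U')=U'^{-1/2}\Big(\sum_kC_kU'^{-1}C_k\Big)U'^{-1/2}\preceq q^2\,U'^{-1/2}\Lambda(I)U'^{-1/2}.$$

Conjugation by the contraction $U'^{-1/2}$ does not increase any eigenvalue. Similarly, $\gamma(U')\le E\|\sum g_kC_k\|\le q\gamma(I)$.

(c) Take $U'=I$, with basis $B_k$. Let $\mathcal F$ be the span of the eigenvectors of $\Lambda(U)$ with eigenvalues above $2\tau$, and let $f=\dim\mathcal F$. Let $\Pi$ project onto the sum of $\mathcal F$ and the range of $U-I$, and put $\Pi'=I-\Pi$. Then $\operatorname{rank}\Pi\le f+h$ and $\Pi'U^{-1/2}=\Pi'$.

In the basis $B_k$, let $Q$ and $Q_0$ be the matrices of the quadratic forms $\|U^{-1/2}BU^{-1/2}\|_F^2$ and $\|\Pi'B\Pi'\|_F^2$ on $\mathcal V$. Since $U\succeq I$, we have $Q\preceq I$. Hence an orthonormal basis $\tilde B_k$ of $U^{-1/2}\mathcal VU^{-1/2}$ satisfies

$$\sum_k\|\Pi'\tilde B_k\Pi'\|_F^2=\operatorname{tr}(Q^{-1}Q_0)\ge\operatorname{tr}Q_0=\sum_k\|\Pi'B_k\Pi'\|_F^2 .$$

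Every symmetric $B$ satisfies $\|B\Pi\|_F^2\le\|B\|_F^2-\|\Pi'B\Pi'\|_F^2\le2\|B\Pi\|_F^2$. Both bases have $K$ elements, so

$$\operatorname{tr}\Pi\Lambda(U)\le K-\sum_k\|\Pi'\tilde B_k\Pi'\|_F^2\le K-\sum_k\|\Pi'B_k\Pi'\|_F^2\le2\operatorname{tr}\Pi\Lambda(I).$$

The left side is at least $\operatorname{tr}(\Lambda(U)-2\tau I)_++2\tau f$. The right side is at most $2\tau(f+h)+2\operatorname{tr}(\Lambda(I)-\tau I)_+$. $\square$

**Lemma 2.** *Let $y\sim\mathcal N(0,A)$ with $A\preceq I$, and let $Z=P_U(yy^\top-A)$. For all symmetric $H$ and $p\ge1$,*

$$E\langle H,Z\rangle^2\le2\|P_UH\|_F^2,\qquad EZ^2\preceq2\Lambda(U),\qquad(E\|Z\|^p)^{1/p}\le CD(U)(p+\log(2N)).$$

*Proof.* The first bound follows from $\operatorname{Var}(y^\top By)=2\|A^{1/2}BA^{1/2}\|_F^2$, and the second then follows from (6).

For the third, let $y'$ be an independent copy of $y$. By Jensen's inequality we may replace $Z$ by

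$$P_U(yy^\top-y'y'^\top)=2\sum_k(u^\top B_kv)B_k,$$

where $u,v=(y\pm y')/\sqrt2$ are independent $\mathcal N(0,A)$. Adding independent $\mathcal N(0,I-A)$ vectors and using Jensen's inequality again, we may take $u$ and $v$ standard.

The last sum equals $\sum_{i,j}u_iv_jH_{ij}$, where $H_{ij}=\sum_k(B_k)_{ij}B_k$. Apply (F2) in $v$. Its parameter $\sigma$ is the norm of the $N\times N^2$ matrix $\sum_iu_i[H_{i1},\dots,H_{iN}]$. Now apply (F2) in $u$. The two variance matrices are

$$\sum_{i,j}H_{ij}^2=\Lambda(U)\qquad\text{and}\qquad\Big(\sum_kB_k\otimes B_k\Big)^2.$$

By the Cauchy–Schwarz inequality, $\|\sum_k(B_k\otimes I)(I\otimes B_k)\|\le D(U)$. Since $D(U)\ge1$, the second application has $\sigma\le D(U)$. $\square$

**Lemma 3.** *Let $\Sigma\in\mathcal V$, let $U\succeq\Sigma$ be fixed, and put $A=U^{-1/2}\Sigma U^{-1/2}$. For any batch size $m$ and any $\theta,z>0$, with probability at least $1-2Ne^{-z}$,*

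$$\pm\big(\hat A(U,\theta)-A\big)\preceq\Big(\frac\theta2+\frac z{m\theta}\Big)I+\theta\Lambda(U).$$

*Proof.* Put $Y_t=P_U(y_ty_t^\top)$. Then $EY_t=A$, and Lemma 2 gives $EY_t^2\preceq I+2\Lambda(U)$. We have $e^{\psi(x)}\le1+x+x^2/2$. Since the logarithm is operator monotone and $\log(1+x)\le x$,

$$\log Ee^{\psi(\theta Y_t)}\preceq H:=\theta A+\tfrac12\theta^2(I+2\Lambda(U)).$$

By (F1), $E\operatorname{tr}\exp\{\sum_t\psi(\theta Y_t)-mH\}\le N$. Markov's inequality gives $\sum_t\psi(\theta Y_t)\preceq mH+zI$, except with probability $Ne^{-z}$. As $\psi$ is odd, the same argument for $-Y_t$ gives the other side. $\square$

*Proof of Theorem 3.* (a) Suppose $U_j\succeq\Sigma$, and put $A_j=U_j^{-1/2}\Sigma U_j^{-1/2}$. Conditionally on earlier batches, Lemma 3 gives, except with probability $\alpha/(J+1)$,

$$A_j\preceq U_j^{-1/2}V_jU_j^{-1/2}\preceq A_j+2W_j . \tag{7}$$

Then both $V_j^{-1}$ and $M^{-1}I$ are $\preceq\Sigma^{-1}$, so $U_{j+1}\succeq\Sigma$. Also $U_{j+1}\preceq2V_j$ and $U_{j+1}\preceq2MI$. In Step 2 the bound of Lemma 3 is at most $\varepsilon I$. Induction and a union bound prove (a). The rest of the proof is deterministic on this event.

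(b) Fix $j$, and let $u_i\in[1,2\kappa]$ be the ordered eigenvalues of $\Sigma^{-1}U_j$. Put $\phi(u)=\max\{\log_2(u/4),0\}$ and

$$h_j=\#\{i:u_i>8\},\qquad\Psi_j=\sum_{i:u_i>8}\phi(u_i),\qquad\omega=\operatorname{tr}(\Lambda(\Sigma)-\tau I)_+/\tau .$$

Then $h_j\le\Psi_j\le rh_j$.

Form $U'$ by replacing each eigenvalue $u_i$ of $\Sigma^{-1/2}U_j\Sigma^{-1/2}$ by $\min(u_i,8)$ and transforming back. Then $\Sigma\preceq U'\preceq8\Sigma$, and $U_j-U'\succeq0$ has rank $h_j$. Lemma 1(c) at level $64\tau$, followed by Lemma 1(b), gives

$$\operatorname{tr}(\Lambda(U_j)-128\tau I)_+\le128\tau(h_j+\omega).$$

Let $\Gamma=4\theta(\Lambda(U_j)-128\tau I)_+$. Since $\theta\tau=2^{-13}$ and $\tau\ge1$,

$$4W_j\preceq I/4+\Gamma,\qquad\operatorname{tr}\Gamma\le(h_j+\omega)/16.$$

By (7) and $U_{j+1}\preceq 2V_j$,

$$U_j^{-1/2}U_{j+1}U_j^{-1/2}\preceq2A_j+I/4+\Gamma . \tag{8}$$

Relative to $A_j$, the matrix $2A_j+I/4$ has eigenvalues $v_i=2+u_i/4$. If $u_i\le8$, then $\phi(v_i)=0$. If $u_i>8$, then $v_i\le u_i/2$ and $\phi(v_i)\le\phi(u_i)-1$. Thus $\sum_i\phi(v_i)\le\Psi_j-h_j$.

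Adding $\Gamma$ raises these eigenvalues to $v_i'\ge v_i$, and

$$\sum_i\{\phi(v_i')-\phi(v_i)\}\le\sum_i\log_2\frac{v_i'}{v_i}=\log_2\det\big(I+(2A_j+I/4)^{-1}\Gamma\big)\le\frac{4\operatorname{tr}\Gamma}{\log2}\le\frac{h_j+\omega}2 .$$

By (8), $\Psi_{j+1}\le\sum_i\phi(v_i')$. Hence

$$\Psi_{j+1}\le\Psi_j-\frac{h_j}2+\frac\omega2\le\Big(1-\frac1{2r}\Big)\Psi_j+\frac\omega2 .$$

Since $\Psi_0\le Nr$, we obtain $h_j\le1/2+r\omega$ for $j\ge J-1$. As $h_J$ is an integer, $h_J\le2r\omega$.

(c) Now $\tau\ge1$ and $\omega=0$, so $h_{J-1}=0$ and $\Gamma=0$ in the last round. Then (8) gives $\hat U\preceq4\Sigma$. Lemma 1(b) gives $D(\hat U)\le16D(\Sigma)$, so $\varepsilon^2\le66D(\Sigma)z/n$. Finally, $\Sigma^+-\Sigma^-=2\varepsilon\hat U\preceq8\varepsilon\Sigma$. $\square$

**Lemma 4.** *Let $D\ge1$, $\ell\ge\log(2Nn)$ and $n\ge D\ell^6$. Let $Z_1,\dots,Z_n$ be independent copies of a centred symmetric random matrix $Z$ with*

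$$\|EZ^2\|\le C_0D,\qquad(E\|Z\|^p)^{1/p}\le C_0D(p+\ell)\quad(p\ge1).$$

*Let $G$ be centred Gaussian with the same covariance as $Z$. For every fixed symmetric $H$,*

$$\Big|E\Big\|H+n^{-1/2}\sum_tZ_t\Big\|-E\|H+G\|\Big|\le C\sqrt D\,(D\ell^6/n)^{1/6},$$

*where $C$ depends only on $C_0$.*

*Proof.* Put $\delta=(D\ell^6/n)^{1/6}$, $\beta=\ell/(\delta\sqrt D)$ and

$$F_\beta(X)=\beta^{-1}\log\operatorname{tr}(e^{\beta X}+e^{-\beta X}). \tag{9}$$

This function is smooth, even, convex and 1-Lipschitz in operator norm. Also $0\le F_\beta(X)-\|X\|\le\log(2N)/\beta\le\delta\sqrt D$.

For fixed symmetric $X,Y$, let $f(s)=F_\beta(X+sY)$. Apply (F4) to $\beta\operatorname{diag}(X,-X)$ and $\beta\operatorname{diag}(Y,-Y)$. It shows that $\beta f$ is, up to an additive constant, the cumulant generating function of a variable bounded by $\beta\|Y\|$. Hence $|f'''|\le2\beta\|Y\|f''$, and so $f''(s)\le e^{2\beta\|Y\|}f''(0)$ on $[0,1]$.

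The inequality $\int_0^1\operatorname{tr}(e^{uX}Ye^{(1-u)X}Y)\,du\le\operatorname{tr}(e^XY^2)$ gives $f''(0)\le\beta\operatorname{tr}(\varrho_XY^2)$. Here $\varrho_X$ is $e^{\beta X}+e^{-\beta X}$ normalized to have unit trace. The remainder $\mathcal R=f(1)-f(0)-f'(0)-f''(0)/2$ therefore satisfies both

$$|\mathcal R|\le\beta^2\|Y\|e^{2\beta\|Y\|}\operatorname{tr}(\varrho_XY^2)\qquad\text{and}\qquad|\mathcal R|\le2\|Y\|+\beta\|Y\|^2 .$$

Take $Y=Z/\sqrt n$ and $R=C_1D\ell$. For large enough $C_1$, Markov's inequality with $p=8\ell$ gives $P(\|Z\|>R)\le e^{-8\ell}$. Also $\beta R/\sqrt n=C_1\delta^2/\ell\le C$. Use the first remainder bound when $\|Z\|\le R$. Otherwise use the second, with the Cauchy–Schwarz inequality. Uniformly in $X$,

$$nE|\mathcal R|\le\frac{C\beta^2RD}{\sqrt n}+C\sqrt n\,D\ell\,e^{-4\ell}\le C\delta\sqrt D .$$

By (F2), $G$ satisfies the same hypotheses, with a different constant, and hence the same bound. Replace the $Z_t$ one at a time by independent copies of $G$. The expected first- and second-order terms agree at each replacement, so $EF_\beta$ changes in total by at most $C\delta\sqrt D$. $\square$

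*Proof of Theorem 1.* Write $D=D(\Sigma)$ and $\gamma=\gamma(\Sigma)$. Under (5), $J\le Cr\ell$ and $z\le C\ell$. For large $C_\eta$ it follows that $m\ge1$ and $\tau\ge c\eta T/(r\ell^2)\ge D$. Theorem 3 then gives an event of probability at least $1-1/T$, determined by the first $2n$ observations, on which

$$\Sigma\preceq U:=\Sigma^+\preceq q\Sigma,\qquad q=1+\eta/8 .$$

Condition on these observations and on this event. Step 3 is equivariant under congruence, so take $\Sigma=I$. With $n'=T-2n$,

$$\hat\Sigma-I=\frac1{n'}\sum_tZ_t,\qquad Z_t=U^{1/2}P_U(y_ty_t^\top-U^{-1})U^{1/2}\in\mathcal V,$$

where $y_t\sim\mathcal N(0,U^{-1})$. The $Z_t$ are centred, and Lemma 2 gives

$$E\langle H,Z_t\rangle^2=E\langle P_IH,Z_t\rangle^2\le2\|U^{1/2}(P_IH)U^{1/2}\|_F^2\le2q^2\|P_IH\|_F^2 .$$

Since $q^2T/n'\le(1+\eta/8)^2/(1-\eta/8)\le1+\eta/2$, the second assertion follows.

By (6), $\|EZ_t^2\|\le2q^2D$. By Lemmas 2 and 1(b), $(E\|Z_t\|^p)^{1/p}\le CD(p+\ell)$. Lemma 4 and (6) now yield

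$$E\|\hat\Sigma-I\|\le q\gamma\sqrt{2/n'}+C\sqrt{D/T}\,(D\ell^6/T)^{1/6}\le(1+\eta/2)\gamma\sqrt{2/T},$$

where the last step uses $D\le\pi\gamma^2/2$ and (5). The complementary event adds at most $1/T\le(\eta/2)\gamma\sqrt{2/T}$ to the expected loss. $\square$

*Proof of Theorem 2.* Take $\Sigma=I$, write $D=D(I)$ and $\gamma=\gamma(I)$, and let $0<\rho\le1/3$. Symmetrizing an estimator does not increase any of the losses, so assume that $\tilde\Sigma$ is symmetric.

*The prior.* Let $\Sigma'=I+\Theta$ with $\Theta\in\mathcal V$. Let $\varphi$ be the centred Gaussian density on $\mathcal V$ with covariance $\sigma_0^2I_K$, where $\sigma_0=\rho/(4\gamma)$. Give $\Theta$ the density proportional to $\varphi\chi^2$, where

$$\chi(\Theta)=\min\{1,(2-2\|\Theta\|/\rho)_+\}.$$

This density is Lipschitz and is supported on $\|\Theta\|\le\rho$. Under $\varphi$ the mean of $\|\Theta\|$ is $\rho/4$, so Markov's inequality gives $\int\varphi\chi^2\ge1/2$. Also $\|\nabla\chi\|_F\le2/\rho$ almost everywhere.

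Let $\xi=\xi_0+\xi_1\in\mathcal V$ be minus the gradient in $\Theta$ of the log joint density of $\Theta$ and the data. Explicitly,

$$\xi_0=\frac\Theta{\sigma_0^2}-\frac{2\nabla\chi}\chi,\qquad\xi_1=-\frac12\sum_tP_I(y_ty_t^\top-\Sigma'^{-1}),\qquad y_t=\Sigma'^{-1}X_t .$$

Given $\Theta$, the $y_t$ have covariance $\Sigma'^{-1}\preceq(1-\rho)^{-1}I$, and $\xi_1$ is centred. The bounds above and a rescaling of Lemma 2 give, for $B\in\mathcal V$ with $\|B\|_F=1$,

$$E\|\xi_0\|\le\frac{C\gamma^2}\rho,\qquad E\langle B,\xi\rangle^2\le\mathcal I:=\frac T{2(1-\rho)^2}+\frac{C\gamma^2}{\rho^2}. \tag{10}$$

All expectations below include the prior, so lower bounds on them are lower bounds on the maximum risk.

*Linear functionals.* For an estimator of finite risk, integration by parts gives $E[\langle H,\Sigma'-\tilde\Sigma\rangle\langle B,\xi\rangle]=\langle H,B\rangle$. Take $B$ proportional to $P_IH$. The Cauchy–Schwarz inequality yields

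$$E\langle H,\Sigma'-\tilde\Sigma\rangle^2\ge\|P_IH\|_F^2/\mathcal I . \tag{11}$$

With $\rho=\eta/4$ and $\gamma^2\le2D\ell$, this proves the second assertion of (a).

*Part (b).* Let $\bar\Sigma=\tilde\Sigma$ if $\|\tilde\Sigma-I\|\le2\rho$, and $\bar\Sigma=I$ otherwise. Put $R=\Sigma'-\bar\Sigma$. Then

$$\|R\|\le\min\{\|\Sigma'-\tilde\Sigma\|,3\rho\}\le(1+\rho)\,\mathcal L(\tilde\Sigma,\Sigma'). \tag{12}$$

Let $w$ be a top unit eigenvector of $\Lambda(I)$. Apply (11) to $\bar\Sigma$ with $H=(e_iw^\top+we_i^\top)/2$, and sum over $i$. This gives

$$E\|Rw\|^2\ge\sum_k\|B_kw\|^2/\mathcal I=D/\mathcal I.$$

Taking $\rho=1/3$ proves (b).

*A van Trees inequality for the operator norm.* Let $s^2=2/T$, and let $G=s\sum g_kB_k$ be independent of everything else. Define

$$\mu=\sup\{E\|as^2\xi+bG\|:a,b\ge0,\ a^2+b^2=1\}.$$

We claim that for $0<a<1$,

$$a\,E\|R\|\ge\sqrt{1-a^2}\;s\gamma-(1-a)\mu . \tag{13}$$

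Let $F=F_\beta$ be as in (9), with arbitrary $\beta>0$. Its first two derivatives are bounded. For $x\ge0$ put

$$a=e^{-x},\qquad b=\sqrt{1-a^2},\qquad V=aR+bG,\qquad g(x)=EF(V).$$

Write $\Delta_{\mathcal V}F$ for the sum of the second derivatives of $F$ in the directions $B_k$. Integration by parts in $G$ and in $\Theta$, respectively, gives

$$E\langle\nabla F(V),G\rangle=bs^2E\Delta_{\mathcal V}F(V),\qquad E\langle\nabla F(V),\xi\rangle=aE\Delta_{\mathcal V}F(V).$$

The second identity holds because $\bar\Sigma$ depends only on the data. For $x>0$, these identities and the convexity of $F$ give

$$\begin{aligned}g'(x)&=E\Big\langle\nabla F(V),-aR+\frac{a^2}bG\Big\rangle\\&=E\big\langle\nabla F(V),(as^2\xi+bG)-V\big\rangle\\&\le EF(as^2\xi+bG)-g(x).\end{aligned}$$

Integrating, $g(x)\le a\,g(0)+(1-a)\{\mu+\log(2N)/\beta\}$. On the other hand, $G$ is symmetric in law and independent of $R$, so

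$$g(x)\ge E\|aR+bG\|\ge E\|bG\|=bs\gamma.$$

Letting $\beta\to\infty$ proves (13).

*The first assertion of (a).* Given $\Theta$, the matrix $s^2\xi_1$ is an average of $T$ independent centred matrices in $\mathcal V$, and its covariance is at most $s^2(1-\rho)^{-2}I_K$. By Lemma 2, the summands multiplied by $a$ satisfy the hypotheses of Lemma 4. Apply that lemma conditionally on $\Theta$ and $G$, and then use (6). This gives

$$E\|as^2\xi_1+bG\|\le\frac{s\gamma}{1-\rho}+C\sqrt{D/T}\,(D\ell^6/T)^{1/6}.$$

Together with (10) and (3), it follows that

$$\mu\le(1+\delta)s\gamma,\qquad\delta=C\Big\{\rho+\frac\gamma{\rho\sqrt T}+(D\ell^6/T)^{1/6}\Big\}.$$

Choose $\rho$ to be a small multiple of $\eta^2$, at most $\eta/2$. Then choose $C_\eta$ so large that $\delta\le\eta^2/16$. Taking $a=\sqrt\delta$ in (13) and using $\sqrt{1-a^2}\ge1-a^2$, we obtain

$$E\|R\|\ge(1-a-\delta/a)s\gamma\ge(1-\eta/2)s\gamma .$$

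Now (12) completes the proof. $\square$

*Proof of Proposition 1.* The last $N-5$ variables are independent of the first five, and their law does not depend on $h$. We may therefore take $N=5$, so that the retained elements form $P_IS$.

Write $\Sigma=\Sigma^{(h)}$ and $S=\Sigma^{1/2}(I+\Xi_T/\sqrt T)\Sigma^{1/2}$. By Stirling's formula for the Wishart density and Scheffé's lemma, $\Xi_T$ converges in total variation to a nondegenerate Gaussian symmetric matrix $\Xi$. Moreover,

$$\sqrt T\,(P_IS-\Delta)=hI+P_I(\Sigma^{1/2}\Xi_T\Sigma^{1/2}).$$

We check that $P_I(\Delta^{1/2}\Xi\Delta^{1/2})$ is nondegenerate on $\mathcal V$. Suppose $B\in\mathcal V$ and $\Delta^{1/2}B\Delta^{1/2}=0$. The kernel of $\Delta$ is spanned by $\mathbf 1$, so $B_{ij}=x_i+x_j$ for some vector $x$. The zeros at $(1,3)$, $(1,5)$ and $(3,5)$ force $x_1=x_3=x_5=0$. The zeros at $(2,5)$ and $(1,4)$ then force $B=0$.

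Hence $\sqrt T(P_IS-\Delta)$ converges in total variation to a Gaussian law with mean $hI$ and a nonsingular covariance that does not depend on $h$. For small $h_0$ and all large $T$, the laws of $P_IS$ under $h_0$ and $2h_0$ are therefore within $1/3$ in total variation.

The variance of the portfolio $\mathbf 1$ is twice as large under $2h_0$ as under $h_0$. By (1), no matrix has loss below $1/3$ under both. The two error probabilities thus sum to at least $2/3$. $\square$
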